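\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{example*}{Example}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\HH}{\mathscr{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Asymptotic Normality in Norm of Leave-$r$-Out Averages of Infinite-Dimensional Convex M-Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex M-estimators on a separable Hilbert space, with convex constraints, no penalty and a criterion that need not be differentiable. Even when the population Hessian is invertible, such an estimator can be asymptotically normal in the weak topology and yet stay at distance one from the true parameter. We prove that its average over the subsamples which omit $r$ of the $n$ observations has the same normal limit in the norm topology, and we determine exactly which $r$ achieve this. For models whose subgradient is $\alpha$-H\"older in quadratic mean, it is necessary and sufficient that $\limsup r/n<1$ and that $r/n^{1-\alpha}\to\infty$ if $0<\alpha<1$, or $r/\log n\to\infty$ if $\alpha=1$. Under continuity alone, a positive fraction of the sample has to be omitted. The argument also gives the limit of the likelihood ratio statistic without consistency in norm.
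\end{abstract}

\section{Introduction}

We ask how many observations have to be left out in order that averaging turns the weak asymptotic normality of a convex M-estimator into asymptotic normality in norm.

Let $\HH$ be a real separable Hilbert space and let $\Theta\subset\HH$ be bounded, closed and convex. The observations $Z_1,Z_2,\dots$ are independent copies of a random element $Z$ of a measurable space $E$. The criterion $\rho:\Theta\times E\to\mathbb R$ is jointly measurable, convex and lower semi-continuous (l.s.c.) in $\theta$, and integrable for each $\theta$. Put
\[
F_n(\theta)\triangleq\frac1n\sum_{i=1}^n\rho(\theta,Z_i),\qquad F_0(\theta)\triangleq\E[\rho(\theta,Z)],
\]
and let $\theta_0$ minimize $F_0$ over $\Theta$. An M-estimator $\hat\theta_n$ is any measurable minimizer of $F_n$ over $\Theta$. We take it to be symmetric in the observations. This can always be arranged by averaging over their orderings, since the minimizers form a convex set.

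\citet{Tak} studied this problem through the Mosco convergence of the localized objective function. His limit theorem concerns the weak topology, that is, $\sqrt n\ip{\hat\theta_n-\theta_0}{h}$ for each fixed $h$. The next example shows that the restriction is essential. Its random masks come from \citet{SSSS}; see also \citet{Fel} and \citet{BL}.

\begin{example*}[Masked quadratic]
Let $\Theta$ be the unit ball of $\ell_2$ and
\[
\rho(\theta,Z)=\tfrac12\sum_kX_k\theta_k^2-\ip Y\theta,
\]
where the $X_k$ are Bernoulli$(1/2)$, the $Y_k$ are $N(0,4^{-k})$, and all are independent. Then $F_0(\theta)=\|\theta\|^2/4$ and $\theta_0=0$. An interior minimizer of $F_n$ would satisfy $\bar X_k\theta_k=\bar Y_k$ for every $k$, where bars denote sample means. Almost surely some $k$ has $\bar X_k=0$ and $\bar Y_k\ne0$. Hence every minimizer lies on the sphere, the minimizer is unique, and
\[
\|\hat\theta_n-\theta_0\|=1\quad\text{almost surely, for every }n.
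\]
\end{example*}

By Mazur's lemma, suitable convex combinations of a weakly convergent sequence converge in norm. This suggests averaging the M-estimators of neighbouring samples. For $0\le r<n$ and $m=n-r$, define the \emph{leave-$r$-out average}
\begin{equation}\label{eq:avg}
\bar\theta_{n,r}\triangleq\binom nm^{-1}\sum_{S\subset\{1,\dots,n\},\ |S|=m}\hat\theta_m\big((Z_i)_{i\in S}\big).
\end{equation}
This is bagging \citep{Bre} with subsamples \citep{BY}. In the example every term of \eqref{eq:avg} has an error of norm one, and a limit theorem in norm requires the spurious parts of these errors to cancel up to $o(n^{-1/2})$.

In finite dimension the limit theory of convex and constrained M-estimators is due to \citet{Hab}, \citet{Nie}, \citet{HP}, \citet{Gey} and \citet{Bru}, among others. In Hilbert space, \citet{Hable} and \citet{VS} prove asymptotic normality in norm for kernel methods with a twice differentiable loss and a ridge penalty, which makes $F_n$ itself strongly convex. The averages \eqref{eq:avg} are known to be asymptotically normal in fixed dimension, where each term is already asymptotically linear \citep{Zou}, and their risk has been computed for regression models in proportional dimension \citep{Kor}. The closest result we know in infinite dimension is Theorem~6 of \citet{SBW}: for any bounded Hilbert-valued statistic, dropping one observation changes the average by $O(r^{-1/2})$ in root mean square. That bound does not locate the average relative to $\theta_0$. A link between smoothness and the number of deleted observations was found, for the different purpose of variance estimation, by \citet{SW}.

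We impose curvature on $F_0$ only. Let $V$ be its generalized Hessian and $\Sigma$ the covariance operator of a subgradient $g(\theta_0,Z)$. Our results are the following.
\begin{enumerate}
\item If $\limsup r/n<1$ and $r$ passes an integral test, then
\begin{equation}\label{eq:clt}
\sqrt n(\bar\theta_{n,r}-\theta_0)\rightsquigarrow N(0,V^{-1}\Sigma V^{-1})\quad\text{in the norm topology}.
\end{equation}
There is also a version for active constraints (Theorem~\ref{thm:clt}).
\item For models with $\E\|g(\theta,Z)-g(\theta_0,Z)\|^2=O(\|\theta-\theta_0\|^{2\alpha})$, the test reads $r/n^{1-\alpha}\to\infty$ if $0<\alpha<1$ and $r/\log n\to\infty$ if $\alpha=1$. If this mean square is only known to tend to zero, the condition is $\liminf r/n>0$. Each condition is necessary for \eqref{eq:clt} to hold throughout its class (Theorem~\ref{thm:iff}).
\item The weak limit of $\hat\theta_n$ and the limit of the likelihood ratio statistic hold even when $\hat\theta_n$ is inconsistent in norm (Corollaries~\ref{cor:weak} and~\ref{cor:lr}).
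\end{enumerate}

Section~2 treats the population objective function. Section~3 contains the basic inequality for subsample averages and the limit theorems. The counterexamples are constructed in the Appendix.

\subsection*{Notations}

The symbol $\rightsquigarrow$ means convergence in distribution, for the norm topology when the variables take values in $\HH$. We write $[n]=\{1,\dots,n\}$. The function $\Psi_C$ equals $0$ on $C$ and $\infty$ elsewhere. In lemmas, propositions and proofs we normalize
\[
\theta_0=0,\qquad\rho(0,z)=0,
\]
by translating $\Theta$ and subtracting $\rho(\theta_0,z)$, and we put $R=\sup_{\theta\in\Theta}\|\theta\|$.

\section{Mosco Convergence and Second Order Differentiability}

\begin{defn}[Mosco convergence]
Proper l.s.c.\ convex functions $q_n$ on $\HH$ Mosco-converge to such a function $q$ when both of the following hold.

(M1) Every $t$ is the norm limit of some $t_n$ with $\limsup q_n(t_n)\le q(t)$.

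(M2) If $t_n\to t$ weakly, then $\liminf q_n(t_n)\ge q(t)$.

\noindent A sequence as in (M1) is called a recovery sequence.
\end{defn}

We apply this to the second order difference quotients, with the constraint included:
\[
q_n(t)\triangleq\begin{cases}n[F_0(\theta_0+t/\sqrt n)-F_0(\theta_0)]&\text{if }\theta_0+t/\sqrt n\in\Theta,\\ \infty&\text{otherwise.}\end{cases}
\]

\begin{assA}
The functions $q_n$ Mosco-converge to a function $q$. Moreover, for some $\mu>0$ and some $\mu$-strongly convex $G:\Theta\to\mathbb R$, we have $F_0(\theta)=G(\theta)+o(\|\theta-\theta_0\|^2)$ as $\theta\to\theta_0$ in $\Theta$, with equality $F_0(\theta_0)=G(\theta_0)$.
\end{assA}

We call the model \emph{regular} if $q(t)=\frac12\ip{Vt}t$ for a bounded self-adjoint operator $V$. This is the generalized second order differentiability of \citet{BN} used by \citet{Tak}.

Let $\mathcal T$ be the tangent cone of $\Theta$ at $\theta_0$, the closure of the increasing union of the sets $\sqrt n(\Theta-\theta_0)$. Assumption~A holds with $q(t)=\frac12\ip{Vt}t+\Psi_{\mathcal T}(t)$ whenever
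\begin{equation}\label{eq:frechet}
F_0(\theta)-F_0(\theta_0)=\tfrac12\ip{V(\theta-\theta_0)}{\theta-\theta_0}+o(\|\theta-\theta_0\|^2),\qquad V\ge\mu I.
\end{equation}
Indeed, the projections of $t\in\mathcal T$ onto $\sqrt n(\Theta-\theta_0)$ form a recovery sequence, and (M2) holds because weakly convergent sequences are bounded and $q$ is weakly l.s.c. The next example does not rely on \eqref{eq:frechet}.

\begin{example*}[$L_1$ regression for partially observed curves]
Let $\HH=L_2[0,1]$ and let $\Theta\ni\theta_0$ be any closed convex set of functions bounded by one. We observe $X$ and $Y=X\theta_0+\varepsilon$, where $X$ and $\varepsilon$ are independent measurable processes. The process $X$ is $\{0,1\}$-valued, with $\pi(x)=\E X(x)$ bounded away from zero. Each $\varepsilon(x)$ has distribution function $\Phi$, median zero and a bounded, continuous, positive density $f$. Take
\[
\rho(\theta,Z)=\int_0^1\big(|Y-X\theta|-|Y|\big)\,dx.
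\]
Then $\nabla F_0(\theta)=\pi\,(2\Phi(\theta-\theta_0)-1)$, so $F_0$ is strongly convex on $\Theta$. The gradient at $t$ of the unconstrained quotient is bounded pointwise by $2\|f\|_\infty|t|$ and converges in norm to $Vt=2f(0)\pi t$. Hence projections again give (M1), and the gradient inequality at $t$ gives (M2). Assumption~A holds with $q(t)=\frac12\ip{Vt}t+\Psi_{\mathcal T}(t)$.
\end{example*}

Assumption~A excludes compact Hessians on infinite-dimensional spaces, such as that of the scalar-response regression in \citet{Tak}. We make no claim about that case.

For $w\in\HH$ put
\[
M_n(w)\triangleq\inf_t\{q_n(t)+\ip wt\},\qquad M(w)\triangleq\inf_t\{q(t)+\ip wt\}.
\]

\begin{lem}\label{lem:det}
Under Assumption~A the following hold.
\begin{enumerate}
\item There is $c>0$ such that $F_0(\theta)\ge c\|\theta\|^2$ on $\Theta$. Both $M_n(w)$ and $M(w)$ lie in $[-\|w\|^2/(4c),0]$.
\item The infimum $M(w)$ is attained at a unique point $\tau(w)$. The map $\tau$ is $1/\mu$-Lipschitz, $\tau(0)=0$, and
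\begin{equation}\label{eq:Mlip}
|M(w)-M(w')|\le\mu^{-1}\|w-w'\|\max(\|w\|,\|w'\|).
\end{equation}
In a regular model, $V\ge\mu I$ and $\tau(w)=-V^{-1}w$.
\item Let $C\subset\HH$ be compact. Then $M_n\to M$ uniformly on $C$. For each $\epsilon>0$ there is $\delta>0$ such that, for all large $n$, all $w\in C$ and all $t$,
\[
q_n(t)+\ip wt\le M_n(w)+\delta\quad\Longrightarrow\quad\|t-\tau(w)\|\le\epsilon.
\]
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix~A.1.
\end{proof}

\section{Asymptotic Normality in Norm}

\subsection{Subsample Averages}

We measure the smoothness of the criterion in quadratic mean, as \citet{Nie} does in finite dimension.

\begin{assB}
There is a jointly measurable selector $g(\theta,z)\in\partial\rho(\theta,z)$ on $\Theta\times E$ such that $\sigma^2\triangleq\E\|g(\theta_0,Z)\|^2<\infty$ and
\[
\E\|g(\theta,Z)-g(\theta_0,Z)\|^2\le\varphi(\|\theta-\theta_0\|^2)\qquad(\theta\in\Theta).
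\]
Here $\varphi:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\varphi(0)=0<\varphi(1)$.
\end{assB}

Such a $\varphi$ exists as soon as the left-hand side is bounded and tends to zero as $\theta\to\theta_0$. No supremum is taken inside the expectation. The quantity that governs $r$ is
\[
I(n)\triangleq\int_{1/n}^1\frac{\varphi(u)}{u^2}\,du.
\]
Concavity, monotonicity and $\varphi(0+)=0$ give, respectively,
\begin{equation}\label{eq:I}
I(n)\ge\varphi(1)\log n,\qquad I(n)\ge(n-1)\varphi(1/n),\qquad I(n)=o(n).
\end{equation}

Write $g_0=g(\theta_0,\cdot)$, $\xi_i=g_0(Z_i)-\E g_0(Z)$ and $W_n=n^{-1/2}\sum_{i\le n}\xi_i$. By the central limit theorem in Hilbert space, $W_n\rightsquigarrow W\sim N(0,\Sigma)$. Since $\E\|W_n\|^2=\E\|W\|^2$, the variables $\|W_n\|^2$ are uniformly integrable. With our normalization, the subgradient inequality gives
\begin{equation}\label{eq:sandwich}
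\ip{g_0(z)}\theta\le\rho(\theta,z)\le\ip{g(\theta,z)}\theta.
\end{equation}

Fix $m$ and let $A=A(Z_1,\dots,Z_m)$ be any symmetric $\Theta$-valued statistic. Let $A_S$ be its value on the subsample $S$. For $k\ge m$ define
\[
U_k\triangleq\binom km^{-1}\sum_{S\subset[k],\ |S|=m}A_S,\qquad v_k\triangleq\E\|U_k\|^2,\qquad\eta_k\triangleq\frac1m\sum_{i\le k}\xi_i.
\]
Let $\Pi_n$ denote averaging over the permutations of $Z_1,\dots,Z_n$. It is an orthogonal projection in $L_2$ and a contraction in $L_1$. For $m\le k\le n$ we have $\Pi_nU_k=U_n$, which is the reverse martingale property of U-statistics \citep{Berk}. In particular,
\begin{equation}\label{eq:pyth}
\E\|U_{k+1}-U_k\|^2=v_k-v_{k+1}.
\end{equation}

The next lemma compares the population objective at the average with the empirical objective at $A$. It combines Jensen's inequality with a leave-one-out comparison of the kind used by \citet{BE}.

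\begin{lem}\label{lem:key}
Under Assumption~B, for every $k\ge m$,
\[
\E\big[F_0(U_k)+\ip{\eta_k}{U_k}\big]\le\E F_m(A)+\frac{k+1}m\sqrt{\varphi(v_k)(v_k-v_{k+1})}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:sandwich} we have $\rho(\theta,z)\ge-R\|g_0(z)\|$, so all expectations below are defined. Let $U^+$ be the average of $A_S$ over the $m$-subsets of $[k+1]$ that contain $k+1$. These form a fraction $m/(k+1)$ of all $m$-subsets, so
\begin{equation}\label{eq:plus}
U^+-U_k=\frac{k+1}m(U_{k+1}-U_k).
\end{equation}
By symmetry, $\E\rho(A_S,Z_{k+1})=\E F_m(A)$ for each such $S$. Also $U_k$ is independent of $Z_{k+1}$. Jensen's inequality followed by the subgradient inequality at $U_k$ therefore gives
\[
\E F_m(A)\ge\E\rho(U^+,Z_{k+1})\ge\E F_0(U_k)+\E\ip{g(U_k,Z_{k+1})}{U^+-U_k}.
\]
We split $g$ into $g_0$ and $g-g_0$. Since $\E U^+=\E U_k$, and $\E\ip{\xi_i}{A_S}=0$ for $i\notin S$,
\[
\E\ip{g_0(Z_{k+1})}{U^+-U_k}=\E\ip{\xi_{k+1}}{U^+}=\E\ip{\xi_1}A=\E\ip{\eta_k}{U_k}.
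\]
By independence and the concavity of $\varphi$,
\[
\E\|g(U_k,Z_{k+1})-g_0(Z_{k+1})\|^2\le\E\varphi(\|U_k\|^2)\le\varphi(v_k).
\]
The Cauchy--Schwarz inequality, \eqref{eq:plus} and \eqref{eq:pyth} complete the proof.
\end{proof}

As long as $v_k$ is large, Lemma~\ref{lem:key} forces it to decrease by a definite amount with each additional omitted observation.

\begin{lem}\label{lem:decay}
Under Assumptions~A and~B there is $K\ge1$, depending only on $c$ and $\sigma$, with the following property. If $\E F_m(A)\le1/m$ and $1\le j\le m$, then
\[
v_{m+j}\le\frac Km\qquad\text{or}\qquad\frac{c^2}{16}\,j\le\int_{v_{m+j}}^{R^2}\frac{\varphi(u)}{u^2}\,du.
\]
\end{lem}

\begin{proof}
Choose $K\ge1$ such that $\sigma\sqrt{2x}+1\le cx/2$ for all $x\ge K$. Suppose $v_{m+j}>K/m$, and let $m\le k<m+j$. Then $v_k>K/m$ by \eqref{eq:pyth}, $k+1\le2m$, and $\E\|\eta_k\|^2\le2\sigma^2/m$. Lemmas~\ref{lem:det} and~\ref{lem:key} give
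\[
\frac c2v_k\le cv_k-\sigma\sqrt{\frac{2v_k}m}-\frac1m\le2\sqrt{\varphi(v_k)(v_k-v_{k+1})}.
\]
The function $\varphi(u)/u^2$ is nonincreasing, so
\[
\frac{c^2}{16}\le\frac{\varphi(v_k)}{v_k^2}(v_k-v_{k+1})\le\int_{v_{k+1}}^{v_k}\frac{\varphi(u)}{u^2}\,du.
\]
Sum over $k$ and use $v_m\le R^2$.
\end{proof}

\begin{rem*}
The lemma applies to $A=\hat\theta_m$, because $F_m(\hat\theta_m)\le0$. If $\varphi(u)$ is a multiple of $u^\alpha$, then for $1\le r\le n/2$ and a constant $C$ depending on the model,
\[
\E\|\bar\theta_{n,r}-\theta_0\|^2\le\frac Cn+\begin{cases}Cr^{-1/(1-\alpha)}&(0<\alpha<1),\\ Ce^{-r/C}&(\alpha=1).\end{cases}
\]
\end{rem*}

\subsection{Limit Distribution}

We first construct an auxiliary statistic, depending on the unknown distribution, which has the expected position and the expected objective value. The variance computation is the usual one in convexity arguments \citep{Nie,HP}.

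\begin{lem}\label{lem:B}
Under Assumptions~A and~B there are symmetric $\Theta$-valued statistics $B_m=B_m(Z_1,\dots,Z_m)$ such that
\[
\E\|\sqrt mB_m-\tau(W_m)\|\to0,\qquad\E|mF_m(B_m)-M(W_m)|\to0.
\]
\end{lem}

\begin{proof}
For a nonrandom $t\in\sqrt m\,\Theta$, the difference
\begin{equation}\label{eq:rem}
mF_m(t/\sqrt m)-q_m(t)-\ip{W_m}t
\end{equation}
is the centered sum of the $m$ independent variables $\rho(t/\sqrt m,Z_i)-\ip{g_0(Z_i)}{t/\sqrt m}$. By \eqref{eq:sandwich}, its variance is at most $\|t\|^2\varphi(\|t\|^2/m)$.

Fix $\epsilon\in(0,1)$. By tightness and uniform integrability there is a Borel map $\kappa:\HH\to\HH$ with finitely many values $w_1,\dots,w_J$ such that $\sup_m\E\|W_m-\kappa(W_m)\|^2\le\epsilon^2$. Write $\kappa_m=\kappa(W_m)$. For each $j$ take a recovery sequence $t_{m,j}\to\tau(w_j)$. Then $q_m(t_{m,j})\to q(\tau(w_j))$, and $t_{m,j}\in\sqrt m\,\Theta$ for large $m$. Set $B_m=t_{m,j}/\sqrt m$ on the event $\kappa_m=w_j$. Applying the variance bound for \eqref{eq:rem} at these $J$ points, we obtain
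\[
\sqrt mB_m=\tau(\kappa_m)+o(1),\qquad mF_m(B_m)=M(\kappa_m)+\ip{W_m-\kappa_m}{\tau(\kappa_m)}+o(1),
\]
with remainders that tend to zero in $L_1$. By part~2 of Lemma~\ref{lem:det}, both expectations in the statement have upper limit at most $C\epsilon$, where $C$ depends only on $\mu$ and $\sigma$. Let $\epsilon$ decrease to zero sufficiently slowly with $m$.
\end{proof}

\begin{prop}\label{prop:core}
Suppose Assumptions~A and~B hold. Consider a sequence of pairs of integers $(m,\ell)$ with
\[
m\to\infty,\qquad\ell/I(m)\to\infty,\qquad\ell/m\to0.
\]
For each pair let $A$ be a symmetric $\Theta$-valued statistic of $Z_1,\dots,Z_m$ with $F_m(A)\le F_m(B_m)$. Then there are nonrandom indices $k\in[m,m+\ell]$ such that
\begin{equation}\label{eq:core1}
\E\|\sqrt m\,U_k-\tau(W_m)\|\to0.
\end{equation}
Moreover,
\begin{equation}\label{eq:core2}
\E|mF_m(A)-M(W_m)|\to0.
\end{equation}
\end{prop}

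\begin{proof}
Since $M\le0$, Lemma~\ref{lem:B} gives $\E F_m(A)\le1/m$ eventually. Put $j=\lfloor\ell/2\rfloor$. If $v_{m+j}>K/m$, the integral in Lemma~\ref{lem:decay} is at most $I(m)+O(1)$, which is $o(j)$ because $I(m)\to\infty$. Hence $v_{m+j}\le K/m$ eventually.

The nonnegative differences $v_k-v_{k+1}$ with $m+j\le k<m+\ell$ thus have sum at most $K/m$, and there are at least $\ell/2$ of them. Choose $k$ in this range with
\[
v_k\le\frac Km,\qquad v_k-v_{k+1}\le\frac{2K}{m\ell}.
\]
By concavity and \eqref{eq:I}, $\varphi(v_k)\le K\varphi(1/m)\le2KI(m)/m$. The last term in Lemma~\ref{lem:key}, multiplied by $m$, is therefore at most $4K\sqrt{I(m)/\ell}$, which tends to zero.

Let $T=\sqrt m\,U_k$. We have $\E\|T\|^2\le K$ and $\E\|\sqrt m\,\eta_k-W_m\|^2\le\sigma^2\ell/m\to0$. Multiplying Lemma~\ref{lem:key} by $m$ and using Lemma~\ref{lem:B}, we get
\begin{equation}\label{eq:chain}
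\begin{aligned}
\E M_m(W_m)&\le\E[q_m(T)+\ip{W_m}T]\le m\E F_m(A)+o(1)\\
&\le m\E F_m(B_m)+o(1)=\E M(W_m)+o(1).
\end{aligned}
\end{equation}
Parts~1 and~3 of Lemma~\ref{lem:det}, with tightness and uniform integrability, give $\E|M_m(W_m)-M(W_m)|\to0$. So all members of \eqref{eq:chain} differ by $o(1)$.

It follows that the nonnegative variable $q_m(T)+\ip{W_m}T-M_m(W_m)$ tends to zero in $L_1$. By part~3 of Lemma~\ref{lem:det} and the tightness of $W_m$, the difference $T-\tau(W_m)$ tends to zero in probability. It is bounded in $L_2$, which proves \eqref{eq:core1}. Likewise, the nonnegative variable $m[F_m(B_m)-F_m(A)]$ tends to zero in $L_1$, and Lemma~\ref{lem:B} gives \eqref{eq:core2}.
\end{proof}

\begin{thm}[Limit distribution in norm]\label{thm:clt}
Suppose Assumptions~A and~B hold, and let $r=r_n$ satisfy
\[
\limsup_{n\to\infty}\frac rn<1,\qquad\frac r{I(n)}\to\infty.
\]
If the model is regular, or if $r/n\to0$, then for every choice of M-estimators
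\[
\E\big\|\sqrt n(\bar\theta_{n,r}-\theta_0)-\tau(W_n)\big\|\to0.
\]
Consequently $\sqrt n(\bar\theta_{n,r}-\theta_0)\rightsquigarrow\arg\min_t\{q(t)+\ip Wt\}$. In a regular model this is \eqref{eq:clt}.
\end{thm}

\begin{proof}
Let $m=n-r$ and $\ell=\min\{r,\lceil\sqrt{nI(n)}\,\rceil\}$. The ratio $n/m$ is bounded and $I(m)\le I(n)=o(n)$, so Proposition~\ref{prop:core} applies to $A=\hat\theta_m$. Its index satisfies $k\le m+\ell\le n$, and hence $\Pi_nU_k=\bar\theta_{n,r}$. Since $\Pi_n$ is a contraction, \eqref{eq:core1} gives
\[
\E\|\sqrt m\,\bar\theta_{n,r}-\Pi_n\tau(W_m)\|\to0.
\]
In a regular model $\tau$ is linear, so $\Pi_n\tau(W_m)=\sqrt{m/n}\,\tau(W_n)$. If $r/n\to0$, then $m/n\to1$ and
\[
\E\|\Pi_n\tau(W_m)-\tau(W_n)\|\le\mu^{-1}\E\|W_m-W_n\|\to0.
\]
In either case, multiply by $\sqrt{n/m}$. The convergence in distribution follows from the continuity of $\tau$.
\end{proof}

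\begin{example*}[Masked quadratic (continued)]
Here $V=I/2$ and $\varphi(u)=u/2$. Take $r=\lceil(\log n)^2\rceil$. Although every term of \eqref{eq:avg} lies on the unit sphere, $\sqrt n\,\bar\theta_{n,r}\rightsquigarrow N(0,4\operatorname{Cov}Y)$ in $\ell_2$.
\end{example*}

\begin{example*}[$L_1$ regression (continued)]
The selector $g=-X\sgn(Y-X\theta)$ satisfies
\[
\E\|g(\theta,Z)-g(\theta_0,Z)\|^2\le4\|f\|_\infty\|\theta-\theta_0\|,
\]
so $I(n)$ is of order $\sqrt n$. If $r/\sqrt n\to\infty$ and $r/n\to0$, then $\sqrt n(\bar\theta_{n,r}-\theta_0)$ converges in distribution in $L_2[0,1]$ to the minimizer of $\frac12\ip{Vt}t+\ip Wt$ over $\mathcal T$, whatever convex restrictions define $\Theta$.
\end{example*}

\begin{rem*}
It is not necessary to compute all terms of \eqref{eq:avg}. An average over $b$ independent uniformly drawn subsets differs from $\bar\theta_{n,r}$ by at most $R/\sqrt b$ in root mean square. Theorem~\ref{thm:clt} therefore holds for it when $b/n\to\infty$.
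\end{rem*}

\subsection{Number of Omitted Observations}

Let $\mathcal M_0$ be the class of all regular models, on any separable Hilbert space, that satisfy Assumptions~A and~B. For $0<\alpha\le1$, let $\mathcal M_\alpha$ be the subclass in which one can take $\varphi(u)=Cu^\alpha$ for some $C$.

\begin{thm}[Necessary and sufficient condition]\label{thm:iff}
Let $0\le\alpha\le1$ and let $0\le r_n<n$ be integers. Then \eqref{eq:clt} holds for every model in $\mathcal M_\alpha$ if and only if $\limsup r_n/n<1$ and
\begin{equation}\label{eq:threshold}
\begin{cases}
r_n/\log n\to\infty&\text{if }\alpha=1,\\
r_n/n^{1-\alpha}\to\infty&\text{if }0<\alpha<1,\\
\liminf r_n/n>0&\text{if }\alpha=0.
\end{cases}
\end{equation}
If either requirement fails, there is a fixed model in $\mathcal M_\alpha$ for which $\sqrt n(\bar\theta_{n,r_n}-\theta_0)$ is not tight, whichever minimizers are chosen. In this model $\Theta$ is a ball centered at $\theta_0$, the criterion is Lipschitz uniformly in $z$, and \eqref{eq:frechet} holds.
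\end{thm}

\begin{proof}
In the three cases $I(n)$ is $O(\log n)$, $O(n^{1-\alpha})$ and $o(n)$. Sufficiency thus follows from Theorem~\ref{thm:clt}. The necessity of \eqref{eq:threshold} is proved in Appendix~A.2, and that of $\limsup r_n/n<1$ in Appendix~A.3.
\end{proof}

The upper restriction on $r_n$ comes from bias and is already present on the real line. Condition \eqref{eq:threshold} is special to infinite dimension: by Corollary~\ref{cor:weak} below, $r_n=0$ suffices in finite dimension.

\subsection{Likelihood Ratio Test Statistic}

We return to the estimator without averaging. \citet{Tak} states its weak limit and the limit of the likelihood ratio statistic as consequences of the argmin theorem for Mosco convergence. That theorem needs the rescaled minimizers to stay in a weakly compact set, whereas in the masked quadratic example their norm is $\sqrt n$. Proposition~\ref{prop:core} gives both conclusions under our assumptions. The averages now serve only as a device in the proof.

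\begin{cor}\label{cor:weak}
Under Assumptions~A and~B,
\begin{gather*}
\E\big|n[F_n(\hat\theta_n)-F_n(\theta_0)]-M(W_n)\big|\to0,\\
\sup_{\|h\|\le1}\E\big|\ip h{\sqrt n(\hat\theta_n-\theta_0)-\tau(W_n)}\big|\to0.
\end{gather*}
\end{cor}

\begin{proof}
Use Proposition~\ref{prop:core} with $m=n$ and $\ell=\lceil\sqrt{nI(n)}\,\rceil$. The first statement is \eqref{eq:core2} for $A=\hat\theta_n$.

For the second, take any nonrandom $h_n$ with $\|h_n\|\le1$. Let $A=\hat\theta_n$ when $\ip{h_n}{\hat\theta_n-B_n}>0$, and $A=B_n$ otherwise. This statistic is symmetric and $F_n(A)\le F_n(B_n)$. Since $\E A=\E U_k$, \eqref{eq:core1} and Lemma~\ref{lem:B} give
\[
\sqrt n\,\E\ip{h_n}{\hat\theta_n-B_n}_+=\sqrt n\,\ip{h_n}{\E U_k-\E B_n}\to0.
\]
The same holds for $-h_n$. Lemma~\ref{lem:B} allows us to replace $\sqrt nB_n$ by $\tau(W_n)$.
\end{proof}

The next statement is the Hilbert space form of the theorem of \citet{Che}.

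\begin{cor}\label{cor:lr}
Suppose \eqref{eq:frechet} and Assumption~B hold. Let $\Theta_0\subset\Theta$ be closed and convex, contain $\theta_0$, and have tangent cone $\mathcal T_0$ there. Let $\hat\theta_n^0$ be an M-estimator over $\Theta_0$. Then
\[
2n[F_n(\hat\theta^0_n)-F_n(\hat\theta_n)]\rightsquigarrow\min_{t\in\mathcal T_0}\|V^{1/2}t+V^{-1/2}W\|^2-\min_{t\in\mathcal T}\|V^{1/2}t+V^{-1/2}W\|^2.
\]
\end{cor}

\begin{proof}
Assumptions~A and~B hold on both parameter sets, with the same $W_n$. On $\Theta$,
\[
2M(w)=\min_{t\in\mathcal T}\|V^{1/2}t+V^{-1/2}w\|^2-\|V^{-1/2}w\|^2,
\]
and the same formula with $\mathcal T_0$ holds on $\Theta_0$. Apply the first statement of Corollary~\ref{cor:weak} to both sets, subtract, and use the continuous mapping theorem.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:det}}

By Assumption~A, as $\theta,\theta'\to0$ in $\Theta$,
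\begin{equation}\label{eq:mid}
F_0\Big(\frac{\theta+\theta'}2\Big)\le\frac{F_0(\theta)+F_0(\theta')}2-\frac\mu8\|\theta-\theta'\|^2+o(\|\theta\|^2+\|\theta'\|^2).
\end{equation}

\emph{Part 1.} Take $\theta'=0$ and use $F_0\ge0$. This gives $F_0(\theta)\ge\mu\|\theta\|^2/8$ for $\|\theta\|\le a$, for some $a>0$. For $\|\theta\|>a$, convexity gives
\[
F_0(\theta)\ge\frac{\|\theta\|}aF_0\Big(\frac{a\theta}{\|\theta\|}\Big)\ge\frac{\mu a}{8R}\|\theta\|^2.
\]
Hence $q_n(t)\ge c\|t\|^2$ for some $c>0$, and (M1) gives the same bound for $q$. Also $q_n(0)=0$, and $q(0)=0$ by (M2). The bounds on $M_n$ and $M$ follow.

\emph{Part 2.} For bounded sequences $t_n,s_n$ in the domains of $q_n$, \eqref{eq:mid} becomes
\begin{equation}\label{eq:mid2}
q_n\Big(\frac{t_n+s_n}2\Big)\le\frac{q_n(t_n)+q_n(s_n)}2-\frac\mu8\|t_n-s_n\|^2+o(1).
\end{equation}
Apply this to two recovery sequences and use (M2) on the left. The l.s.c.\ function $q-\frac\mu2\|\cdot\|^2$ is then midpoint convex, hence convex. So $\tau(w)$ exists and is unique, and the strong monotonicity of $\partial q$ makes $\tau$ $1/\mu$-Lipschitz. Part~1 gives $\tau(0)=0$. Finally $M(w)-M(w')\le\ip{w-w'}{\tau(w')}$, which gives \eqref{eq:Mlip}.

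\emph{Part 3.} Let $w_n\to w$ in norm, and let $t_n$ be any sequence with $q_n(t_n)+\ip{w_n}{t_n}-M_n(w_n)\to0$. A recovery sequence $s_n\to\tau(w)$ shows that $\limsup M_n(w_n)\le M(w)$. By part~1, $t_n$ is bounded. Passing to weakly convergent subsequences and using (M2), we get $\liminf M_n(w_n)\ge M(w)$.

Thus $M_n(w_n)\to M(w)$, and both $t_n$ and $s_n$ minimize $q_n+\ip{w_n}\cdot$ up to $o(1)$. The value at their midpoint is at least $M_n(w_n)$, so \eqref{eq:mid2} forces $\|t_n-s_n\|\to0$. Hence $t_n\to\tau(w)$. The same argument applies along any subsequence. Since $M$ and $\tau$ are continuous, the uniform statements on a compact set follow by contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:iff}: Too Few Observations Omitted}

We build a finite-dimensional block on which the average stays away from zero at one sample size, and then take a direct sum of such blocks.

\paragraph{One block.}
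Fix $n$, $r$ and $m=n-r$, numbers $\beta\ge1$ and $\delta>0$, and an integer $N\ge n$. Consider the Euclidean space with orthonormal basis $e_T$, indexed by the sets $T\subset[N]$ with $|T|\le n$. Write $u_T$ for the coordinates of $u$, and put $u_T=0$ if $|T|>n$. For a label $z\in[N]$ define
\[
(X_zu)_T=\begin{cases}u_T-\beta u_{T\cup\{z\}}&(z\notin T),\\0&(z\in T).\end{cases}
\]
Then $\|X_z\|^2\le1+\beta^2\le2\beta^2$ and $\|X_zu-u\|^2=(1+\beta^2)\sum_{T\ni z}u_T^2$. For $z$ uniform on $[N]$ it follows that
\[
\E\|X_zu-u\|^2\le\gamma^2\|u\|^2,\qquad\gamma^2\triangleq(1+\beta^2)n/N.
\]
We take $N$ so large that $\gamma\le1/12$. Then
\begin{equation}\label{eq:iso}
\E\big|\|X_zu\|^2-\|u\|^2\big|\le3\gamma\|u\|^2.
\end{equation}

Let $h(s)=\frac12s^2-\frac12(s-\delta)_+^2$ for $s\ge0$. This is Huber's function, with $h'(s)=\min(s,\delta)$. Define the nonnegative convex function
\[
f(u,z)=h(\|X_zu\|)+\tfrac12(\|u\|-\delta)_+^2.
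\]
Its gradient satisfies
\begin{equation}\label{eq:grad}
\|\nabla f(u,z)\|\le\sqrt2\,\beta\min(\|X_zu\|,\delta)+\|u\|.
\end{equation}
With \eqref{eq:iso} this gives
\begin{equation}\label{eq:grad2}
\E\|\nabla f(u,z)\|^2\le8\beta^2\min(\|u\|^2,\delta^2)+2\|u\|^2.
\end{equation}

Put $V=\E X_z^*X_z$. By \eqref{eq:iso}, $\|V-I\|\le3\gamma\le1/4$. Since $|h(s)-h(s')|\le\frac12|s^2-s'^2|$, both $\E f(u,z)$ and $\frac12\ip{Vu}u$ are within $\frac32\gamma\|u\|^2$ of $\frac12\|u\|^2$. They coincide when $\|u\|\le\delta/(2\beta)$. Hence
\begin{equation}\label{eq:blockexp}
\big|\E f(u,z)-\tfrac12\ip{Vu}u\big|\le3\gamma\|u\|^2\,\mathbf 1\{\|u\|>\delta/(2\beta)\}.
\end{equation}

\paragraph{Minimizers in one block.}
Let $\bar f$ be an average of finitely many functions $f(\cdot,z)$, and let $|\lambda|\le\delta/8$. If $\|u\|>2\delta$, then
\[
\bar f(u)-\lambda u_\emptyset\ge\|u\|^2/8-\delta\|u\|/8>0=\bar f(0).
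\]
So $\bar f(u)-\lambda u_\emptyset$ has minimizers, and all of them have norm at most $2\delta$.

Now let $\bar f$ be an average of $m$ such functions, and let $L$ be the set of their labels. Put
\[
a_L=\sum_{T\subset L}\beta^{-|T|}e_T,\qquad\hat a_L=\frac{a_L}{\|a_L\|}.
\]
We have $X_za_L=0$ for $z\in L$. The zero set of $\bar f$ consists of the $u$ with $\|u\|\le\delta$ and $X_zu=0$ for all $z\in L$. Such a $u$ has $u_T=\beta^{-|T|}u_\emptyset$ for every $T\subset L$. Hence $\|u\|\ge|u_\emptyset|\,\|a_L\|$, with equality only for multiples of $a_L$. So $\pm\delta\hat a_L$ is the unique maximizer of $\pm u_\emptyset$ on the zero set.

Let $\lambda\ne0$, $u^*=\sgn(\lambda)\delta\hat a_L$, and let $u$ minimize $\bar f(u)-\lambda u_\emptyset$. Then
\[
0\le\bar f(u)\le\lambda(u_\emptyset-u^*_\emptyset).
\]
As $\lambda\to0$ with fixed sign, every limit point of such minimizers lies in the zero set and maximizes $\sgn(\lambda)u_\emptyset$ there. It therefore equals $u^*$. There are only finitely many $m$-tuples of labels. So we can fix $\epsilon\in(0,\delta/8]$ such that, for all of them and all $0<|\lambda|\le\epsilon$, every minimizer satisfies
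\begin{equation}\label{eq:near}
\|u-\sgn(\lambda)\delta\hat a_L\|\le1/n.
\end{equation}
Finally, for $L\subset L'$ with $|L'|\le n$ we have $\ip{a_L}{a_{L'}}=\|a_L\|^2=(1+\beta^{-2})^{|L|}$. Thus
\begin{equation}\label{eq:cos}
\ip{\hat a_L}{\hat a_{L'}}=(1+\beta^{-2})^{-(|L'|-|L|)/2}.
\end{equation}

\paragraph{The model.}
Suppose \eqref{eq:threshold} fails. Then there are a constant $D\ge1$ and sample sizes $n_j$, with $n_1\ge64$ and $n_{j+1}\ge64n_j$, that satisfy the second column of the following table. We choose $\beta_j$ and $\delta_j$ as shown.
\[
\begin{array}{c|c|c|c}
&\text{subsequence}&\beta_j^2&\delta_j^2\\\hline
\alpha=1&r_{n_j}\le D\log n_j&2D&n_j^{-1/2}\\
0<\alpha<1&r_{n_j}\le Dn_j^{1-\alpha}&n_j^{1-\alpha}&n_j^{-1}\\
\alpha=0&r_{n_j}+1\le2^{-j}n_j&r_{n_j}+1&n_j^{-1}
\end{array}
\]
In every case $r_{n_j}/n_j\to0$, $\sum_j\beta_j^2\delta_j^2<\infty$, $4\sum_j\delta_j^2<1$, and
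\begin{equation}\label{eq:size}
n_j\delta_j^2(1+\beta_j^{-2})^{-r_{n_j}}\ge n_j\delta_j^2\exp(-r_{n_j}/\beta_j^2)\ge e^{-D}.
\end{equation}
Build the $j$th block from $(n_j,r_{n_j},\beta_j,\delta_j)$, with $N_j\ge jn_j^2$ so large that $\gamma_j\le2^{-j}/6$. Let $\HH$ be the orthogonal sum of the blocks, with elements $\theta=(\theta_j)$, and let $\Theta$ be its unit ball. An observation $Z=(\zeta,z_1,z_2,\dots)$ has independent components, with $\zeta$ uniform on $[-1,1]$ and $z_j$ uniform on $[N_j]$. Define
\[
\rho(\theta,Z)=\sum_j\big[f_j(\theta_j,z_j)-\epsilon_j\zeta\,(\theta_j)_\emptyset\big].
\]
By \eqref{eq:grad} and $\sum\beta_j^2\delta_j^2<\infty$, the series converges absolutely, and the blockwise gradients form a selector $g$ that is bounded on $\Theta\times E$. So $\rho$ is Lipschitz uniformly in $Z$.

We have $F_0\ge0=F_0(0)$, so we take $\theta_0=0$. Since $\gamma_j\to0$, summing \eqref{eq:blockexp} gives \eqref{eq:frechet} with $V=\bigoplus_jV_j$. The model is therefore regular and satisfies Assumption~A. By \eqref{eq:grad2}, with $x=\|\theta\|^2\le1$,
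\[
\E\|g(\theta,Z)-g(0,Z)\|^2\le2x+8\sum_j\beta_j^2\min(\|\theta_j\|^2,\delta_j^2).
\]
If $\alpha=1$, the sum is at most $2Dx$. If $0<\alpha<1$, it is at most
\[
x\sum_{n_j\le1/x}n_j^{1-\alpha}+\sum_{n_j>1/x}n_j^{-\alpha}=O(x^\alpha),
\]
because $n_j$ grows at least geometrically. If $\alpha=0$, it is at most $\sum_j\beta_j^2\min(x,\delta_j^2)$, a continuous, concave, nondecreasing function of $x$ that vanishes at zero. Thus the model belongs to $\mathcal M_\alpha$.

\paragraph{Failure of tightness.}
Any sequence of blockwise minimizers of an empirical objective has squared norm at most $4\sum\delta_j^2<1$. Hence every M-estimator minimizes each block separately.

Take $n=n_j$, $r=r_n$ and $m=n-r$. With probability at least $1-n^2/N_j\to1$, the $n$ observed labels in block $j$ are distinct. Let $L'$ be the set of these labels. For a subsample $S$, let $\bar\zeta_S$ be its mean of $\zeta$, which is almost surely nonzero. Apply \eqref{eq:near} with $\lambda=\epsilon_j\bar\zeta_S$, average over $S$, and take the inner product with $\hat a_{L'}$. By \eqref{eq:cos} and \eqref{eq:size}, on the event of distinct labels the $j$th block of $\bar\theta_{n,r}$ satisfies
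\[
\sqrt n\,\|(\bar\theta_{n,r})_j\|\ge e^{-D/2}|\Gamma_j|-n^{-1/2},\qquad\Gamma_j\triangleq\binom nm^{-1}\sum_{|S|=m}\sgn\bar\zeta_S.
\]
Since $m/n\to1$, the central limit theorem gives
\[
1\ge\E|\Gamma_j|\ge\E[\Gamma_j\sgn\bar\zeta_{[n]}]=\E[\sgn\bar\zeta_{[m]}\sgn\bar\zeta_{[n]}]\to1.
\]
As $|\Gamma_j|\le1$, it follows that $|\Gamma_j|\to1$ in probability. With probability tending to one, the $j$th block of $\sqrt{n_j}\,\bar\theta_{n_j,r_{n_j}}$ therefore has norm at least $e^{-D/2}/2$. On a compact subset of $\HH$, the norm of the $j$th block tends to zero uniformly. Hence the sequence is not tight.\qed

\subsection{Proof of Theorem~\ref{thm:iff}: Too Many Observations Omitted}

Suppose $\limsup r_n/n=1$. Choose $n_j\uparrow\infty$ such that $m_j=n_j-r_{n_j}$ satisfies $n_j/m_j\ge16^j$. For real $y$ put
\[
b(y)=\sum_{j\ge1}2^{-j-1}\Big(|y|-\frac1{2\sqrt{m_j}}\Big)_+,\qquad\psi(y)=y+b(y).
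\]
The function $b$ is $\frac12$-Lipschitz, and $b(y)=o(|y|)$ as $y\to0$ by dominated convergence. So $\psi$ is an increasing bijection of $\mathbb R$ with slopes between $1/2$ and $3/2$.

Let $\Theta=[-2,2]$, let $Z$ be uniform on $\{-1,1\}$, and define
\[
\rho(\theta,z)=\int_0^\theta\psi^{-1}(x)\,dx-z\theta.
\]
Then $\theta_0=0$, $F_0(\theta)=\theta^2/2+o(\theta^2)$ and $|g(\theta,z)-g(0,z)|\le2|\theta|$. The model belongs to every $\mathcal M_\alpha$. Its unique M-estimator is $\hat\theta_m=\psi(\bar Z_m)$, where $\bar Z_m$ is the sample mean.

From $\E\bar Z_m^2=1/m$, $\E\bar Z_m^4\le3/m^2$ and H\"older's inequality, we have $\E|\bar Z_m|\ge(3m)^{-1/2}$. Hence
\[
\sqrt{n_j}\,\E\bar\theta_{n_j,r_{n_j}}=\sqrt{n_j}\,\E b(\bar Z_{m_j})\ge4^j\,2^{-j-1}\Big(\frac1{\sqrt3}-\frac12\Big)\to\infty.
\]
The variance of a U-statistic of order $m$ in $n$ observations is at most $m/n$ times the variance of its kernel \citep{Hoe}. Thus $n\operatorname{Var}\bar\theta_{n,r}\le m\operatorname{Var}\psi(\bar Z_m)\le9/4$. By Chebyshev's inequality, $\sqrt{n_j}\,\bar\theta_{n_j,r_{n_j}}\to\infty$ in probability.\qed

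\end{document}
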